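# Attack Identification in Sampled Nonlinear Networks with Any 2k+1 Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack identification in networked control systems is known to be limited by the vertex cuts between attacked and measured nodes. In a power grid of degree less than $2k$, identifying $k$ arbitrary attack signals requires a sensor at every bus. We show that this limit disappears when the attacked inputs are held constant between sampling instants, as in digital control. For the nonlinear swing equations on any connected graph, the angles at any $2k+1$ buses, sampled once per period, almost surely determine every attack on $k$ buses. The attack may have any size and may move in every period. The result requires an arbitrarily weak public probing signal at the ends of one line, and explicit inequalities that almost all grid parameters satisfy. The number $2k+1$ is sharp for identification from one sample. For small attacks no probing is needed and $2k$ sensors generically suffice. On directed graphs, the exact condition for small attacks is a matching condition on reachability.

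## I. INTRODUCTION

An operator who suspects an attack has to find out which actuators were manipulated, and usually has far fewer sensors than actuators. Braun, Albrecht and Lucia [1] approach this task for nonlinear networks by measuring a few nodes at a single sampling time. This paper determines how many nodes such a scheme needs and where they may be placed.

As in [1], an attack modifies the input that a digital controller applies during one sampling period of length $h>0$. In period $t=0,1,\dots$ the system obeys

$$
\dot x=f(x)+B(u_t+a_t)+Ew_t(\tau),\quad \tau\in[0,h],\qquad x(0)=x_t,\quad x_{t+1}=x(h), \tag{1}
$$

and the measurements are $z_t=Cx_t\in\mathbb R^p$. The nominal input $u_t\in\mathbb R^n$ and the optional probing signal $w_t$ are known. The attack $a_t$ is an unknown element of

$$
\Sigma_k:=\{a\in\mathbb R^n:\|a\|_0\le k\},\qquad k\ge1.
$$

The sensors and the probing signal are not attacked. We assume that $f$ is real analytic and that solutions exist for all positive times.

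### A. Related Work

The method of [1] freezes the couplings between subsystems over one period and solves a linearized sparse recovery problem. Its guarantees require a small attack and a sensitivity matrix of full column rank. With more inputs than measurements, dependent columns are removed, so that only attacks on the retained inputs are covered.

For linear networks, the generic rank of a transfer matrix is the largest number of vertex-disjoint paths from inputs to outputs [2]. This underlies the connectivity conditions for detection and identification in [3]–[5], surveyed in [6]. These results concern attack signals with arbitrary waveforms, or discrete-time matrices with free entries. They do not determine the rank for (1), since the sampled matrix $e^{Ah}$ is typically dense and its entries depend on few parameters. Secret probing exposes replay attacks [7], but additive probing does not improve worst-case identification in linear systems [3, Thm. 4.7]. Measuring faster than the hold rate is used against zero-dynamics attacks in [8]. Here the two rates are equal.

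Counts of the form $2k+1$ are familiar from generic observability, parameter identification and stochastic delay embedding [9]–[11]. Those results use repeated measurements with generic maps or generic experiments. Joly [12] studies networks with generic interaction functions. In our main theorem the interactions are the physical ones, the sensors are prescribed coordinates, and each sensor is read once per attack.

Our proofs use parametric transversality, the pathwise approach to Hörmander's theorem [13], and the symmetric product of [14]. Separating the neighbors of an oscillator by Lie brackets and a Vandermonde argument follows an idea of Cuneo and Eckmann [15] for polynomial networks. Nonvanishing eigenvector minors and their role in sparse recovery are studied in [16], [17].

### B. Contribution

The main result is Theorem 3. In a connected power grid, any $2k+1$ angles identify a moving attack of arbitrary size on $k$ buses, without delay. If the initial state is unknown, this holds after a start-up phase of $2n$ periods. The theorem follows from a bracket criterion for general nonlinear systems (Theorem 2) and an analysis of pairs of grid trajectories (Lemma 6).

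For small attacks, Theorem 1 gives the sampled-data counterpart of the rank formula in [2], in which the paths need not be disjoint. Theorem 4 shows that any $2k$ buses generically suffice without probing. For grids with $n\ge2k+2$ buses, the results compare as follows.

| Attack on $k$ buses | Sufficient sensors | Lower bound |
|---|---|---|
| Arbitrary waveform, degrees below $2k$ | all $n$ buses | all are needed |
| Held, small | any $2k$ buses | $2k-1$ always fail |
| Held, any size, with probing | any $2k+1$ buses | $2k$ can fail robustly |

The last two rows refer to identification from one sample. As in [1], the model is exact and the measurements are noise-free. Remarks 1 and 2 discuss conditioning.

### C. Sampled Control Setup

When probing is used, $w_t$ is $\varepsilon$ times a standard Brownian motion in $\mathbb R^q$, restarted at zero in each period. The amplitude $\varepsilon>0$ is arbitrary. We write $W$ for the Banach space of continuous paths on $[0,h]$ that start at zero.

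The actual attack is denoted by $\widehat a_t$. There is a filtration $(\mathcal F_t)$ such that $x_t$ and $u_t$ are $\mathcal F_t$-measurable, $w_t$ is independent of $\mathcal F_t$, and $w_t$ and $\widehat a_t$ are $\mathcal F_{t+1}$-measurable. Thus any causal controller is allowed. The attacker may know the model, the state and the entire probing signal of the current period before choosing $\widehat a_t$.

Norms are Euclidean, $\mathbb R^T$ is the space of vectors supported in $T$, and $S_{O,T}$ is the submatrix of $S$ with rows $O$ and columns $T$.

## II. IDENTIFICATION FROM ONE SAMPLE

Fix a period and omit its index. Let $\zeta(a):=Cx(h)$ be the measurement produced by the attack $a$, for given $x(0)$, $u$ and $w$.

**Definition 1 (Identifiability).** Attacks are *identifiable* if $\zeta$ is injective on $\Sigma_k$. *Small attacks are identifiable* if $\zeta$ is injective on a neighborhood of zero in $\Sigma_k$.

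If attacks are identifiable and $z=\zeta(\widehat a)$, then $\widehat a$ is the unique solution of

$$
\min_{a\in\Sigma_k}\|z-\zeta(a)\|. \tag{2}
$$

Following [1], one can instead use only the sensitivity $S:=D\zeta(0)$, here that of the coupled network, and solve

$$
\min_{a\in\Sigma_k}\|z-\zeta(0)-Sa\|. \tag{3}
$$

Set $\sigma:=\min\{\|Sa\|:a\in\Sigma_{2k},\ \|a\|=1\}$.

**Lemma 1 (Small Attacks).** Let $\sigma>0$, and let $D\zeta$ be $K$-Lipschitz on the ball $\|a\|\le R$. Then small attacks are identifiable. If $\|\widehat a\|\le R$, every solution $a^*$ of (3) satisfies $\|a^*-\widehat a\|\le K\|\widehat a\|^2/\sigma$.

*Proof.* On a ball of radius $r\le R$, the map $a\mapsto\zeta(a)-Sa$ is $Kr$-Lipschitz. This gives injectivity on the $k$-sparse vectors of the ball when $Kr<\sigma$. By optimality and Taylor's theorem,

$$
\sigma\|a^*-\widehat a\|\le2\|z-\zeta(0)-S\widehat a\|\le K\|\widehat a\|^2.\qquad\blacksquare
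$$

Nonlinearity cannot reduce the number of measurements below $2k$. The following argument is of van Kampen–Flores type [18].

**Lemma 2 (Too Few Measurements).** Let $1\le|T|\le2k$ and let $\zeta:\mathbb R^T\to\mathbb R^{|T|-1}$ be continuous. Then $\zeta(a)=\zeta(a')$ for arbitrarily small distinct $a,a'\in\Sigma_k\cap\mathbb R^T$.

*Proof.* Identify $\mathbb R^2$ with $\{s\in\mathbb R^3:\sum s_i=0\}$, and put

$$
r_i(s):=\max\{s_i-\operatorname{median}(s),0\},\qquad \alpha(s):=(r_1-r_2,\ r_3).
$$

At most one $r_i$ is nonzero, so $\alpha(s)$ is 1-sparse and determines $r(s)$. Since $r(s)-r(-s)=s-\operatorname{median}(s)\mathbf 1$, we have $\alpha(s)\ne\alpha(-s)$ for $s\ne0$.

Apply $\alpha$ to disjoint pairs of coordinates of $\mathbb R^T$, leaving at most one coordinate unchanged. The resulting continuous map takes values in $\Sigma_k$, fixes zero and separates antipodal points. Apply the Borsuk–Ulam theorem to its composition with $\zeta$ on a small sphere. $\blacksquare$

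## III. CONDITIONS FOR GUARANTEED ATTACK IDENTIFICATION

### A. Small Attacks on Directed Networks

Let $G$ be a directed graph on $\{1,\dots,n\}$. A *network on $G$* is a system (1) with $B=I$ in which $f_j$ depends only on $x_j$ and on the $x_i$ with $i\to j$. The nodes in a set $O$ are measured.

Every node is considered to reach itself. Let $\rho(T,O)$ be the size of a largest matching between $T$ and $O$, where $i$ can be matched to $j$ whenever $i$ reaches $j$.

**Lemma 3 (Eigenvector Minors).** Suppose that every edge $i\to j$ has $i<j$. Define

$$
V_{ji}:=\sum_{\text{paths }P\text{ from }i\text{ to }j}\ \prod_{l\in P\setminus\{i\}}\frac1{\lambda_i-\lambda_l}.
$$

If $|T|=|O|=\rho(T,O)$, then $\det V_{O,T}$ is a nonzero rational function of $\lambda_1,\dots,\lambda_n$.

*Proof.* We use induction on $n$, the empty determinant being one. Since reachability is transitive, the matching can be chosen to fix $T\cap O$. Deleting node 1 changes no path between other nodes.

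If $1\notin T$, then $1\notin O$, and we delete node 1. If $1\in T\cap O$, we first expand along row 1, which is a unit vector.

Otherwise node 1 is matched to some $j\in O\setminus T$. Only column 1 depends on $\lambda_1$. Splitting paths at $j$ shows that its residue at $\lambda_1=\lambda_j$ is $c$ times column $j$, where

$$
c=\sum_{\text{paths }P\text{ from }1\text{ to }j}\ \prod_{l\in P\setminus\{1,j\}}\frac1{\lambda_j-\lambda_l}.
$$

This is positive when $\lambda_j$ is large. The residue of the determinant is $\pm c\det V_{O,T'}$ with $T'=(T\setminus\{1\})\cup\{j\}$. The set $T'$ is matched onto $O$ without node 1, so the residue is nonzero by induction. $\blacksquare$

**Theorem 1 (Exact Graph Condition).** Let $A$ range over the matrices with free diagonal, free entries $A_{ji}$ for $i\to j$, and zeros elsewhere. Put $S(A):=\int_0^he^{A\tau}d\tau$.

(a) For almost every $A$ and all $T,O$,

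$$
\operatorname{rank}S(A)_{O,T}=\rho(T,O).
$$

The sampled transfer matrix $[(sI-e^{Ah})^{-1}S(A)]_{O,T}$ has the same normal rank.

(b) Suppose that every set $T$ of at most $2k$ nodes reaches at least $|T|$ measured nodes. Then small attacks are identifiable without probing at every equilibrium whose Jacobian lies outside the null set of (a).

(c) If the condition in (b) fails, small attacks are not identifiable for any network on $G$, from any state and with any probing signal.

*Proof.* (a) Before taking submatrices, both matrices are polynomials in $A$. Their $(j,i)$ entries therefore vanish unless $i$ reaches $j$, which bounds both ranks by $\rho(T,O)$. The transfer matrix is $S(A)/s+O(s^{-2})$, and minors are analytic in $A$. It thus suffices to find one $A$ with $\det S(A)_{O,T}\neq0$ when $|T|=|O|=\rho(T,O)$.

Add up the paths of a matching to obtain an integer flow, and subtract directed cycles until none remains. The resulting flow has acyclic support and decomposes into paths matching $T\setminus O$ onto $O\setminus T$. Give these edges weight one and all others weight zero, and number the nodes topologically. With distinct diagonal entries $\lambda_i$, the matrix $V$ of Lemma 3 is a unit triangular eigenvector matrix of $A$.

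By Lemma 3 we can choose positive $\lambda_i$, with the largest ones indexed by $T$, such that $\det V_{O,T}\ne0$. The Cauchy–Binet formula gives

$$
\det S(\gamma A)_{O,T}=\sum_{|J|=|T|}\det V_{O,J}\,\det(V^{-1})_{J,T}\prod_{l\in J}\frac{e^{\gamma h\lambda_l}-1}{\gamma\lambda_l}.
$$

Since $\det(V^{-1})_{T,T}=1$, the term $J=T$ is nonzero. It dominates as $\gamma\to\infty$.

(b) At an equilibrium with Jacobian $A$, the sensitivity is $CS(A)$. Hall's theorem and (a) give $\sigma>0$, so Lemma 1 applies.

(c) Nodes that $T$ does not reach are unaffected by attacks in $\mathbb R^T$. Apply Lemma 2 to a set $T$ that violates the condition. $\blacksquare$

**Remark 1 (Vertex Cuts and Conditioning).** Suppose that $c$ unmeasured nodes meet all paths from $T$ to $O$ in a linear network. The response at $O$ is then a convolution of the response at these nodes with a kernel of norm at most $\|A\|e^{h\|A\|}$. Truncating the response $\sum_{j\ge1}\tau^jA^{j-1}a/j!$ at the cut after $r$ terms gives an approximation of rank at most $cr$. Hence the singular values satisfy

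$$
\sigma_{cr+1}\big(S(A)_{O,T}\big)\le he^{2h\|A\|}\frac{(h\|A\|)^{r+1}}{(r+1)!}.
$$

A narrow cut therefore does not prevent identification, but it can demand very accurate measurements.

### B. Attacks of Arbitrary Size

To treat distant and infinitesimally close attacks together, we use two *lifts* to the variables $\xi=(x,e)$. For a function or vector field $g$ on the state space, put

$$
\delta g:=g(x+e)-g(x)\quad\text{(secant lift)},\qquad \delta g:=Dg(x)e\quad\text{(tangent lift)}.
$$

The lift of a vector field $Y$ is $\widetilde Y:=(Y,\delta Y)$. Both lifts preserve the bracket $[Y,Z]=DZ\,Y-DY\,Z$. For a constant field $Z$, write $\check Z:=(0,Z)$. Then

$$
\widetilde{gZ}=g\widetilde Z+(\delta g)\check Z. \tag{4}
$$

Let $E_i$ be the columns of $E$. For constant $u,a,\Delta a$, consider

$$
\dot\xi=F(\xi)+\sum_iw_i(\tau)\widetilde E_i,\qquad F:=\widetilde f+\big(B(u+a),\,B\Delta a\big). \tag{5}
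$$

If $e(0)=0$, then $Ce(h)$ equals $\zeta(a+\Delta a)-\zeta(a)$ for the secant lift and $D\zeta(a)\Delta a$ for the tangent lift.

Let $\mathfrak L$ be the smallest vector space that contains the $\widetilde E_i$ and is closed under brackets with $F$ and the $\widetilde E_i$. By the Jacobi identity it is a Lie algebra. We write $\mathfrak L(\xi)$ for the space of its values at $\xi$.

**Definition 2 (Separating System).** A solution of (5) is *regular* if the linear map $(x,e)\mapsto Ce$ sends $\mathfrak L(\xi(h))$ onto $\mathbb R^p$. System (1) is *separating* if, for both lifts, every solution with $e(0)=0$ and $\Delta a\in\Sigma_{2k}\setminus\{0\}$ is regular.

**Lemma 4 (Effect of Probing).** Almost every $w$ has the following property, simultaneously for all $u,a,\Delta a$ and $\xi(0)$. If the solution is regular, the derivative of $Ce(h)$ with respect to $w\in W$ is onto.

*Proof.* Almost surely, the quadratic covariations of $w$ along dyadic partitions are $\varepsilon^2\delta_{ij}\tau$. Fix such a path. For any $C^1$ functions $c_0,\dots,c_q$, the quadratic variation of $c_0+\sum_{i\ge1} c_iw_i$ is $\varepsilon^2\int\sum_{i\ge1}c_i^2$. Consequently,

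$$
c_0+\sum_{i\ge1}c_iw_i\equiv0\quad\Longrightarrow\quad c_0\equiv\dots\equiv c_q\equiv0. \tag{6}
$$

Let a covector $\ell$ annihilate the range of $D_w\xi(h)$, and solve $\dot\ell=-\ell\,DF(\xi)$ backwards from $\ell(h)=\ell$. Variation of constants gives $\ell(\tau)\widetilde E_i\equiv0$. If $\ell Y(\xi)\equiv0$ for a smooth field $Y$, differentiation yields

$$
\ell[F,Y](\xi)+\sum_iw_i\,\ell[\widetilde E_i,Y](\xi)\equiv0.
$$

The coefficients are $C^1$, so they vanish by (6). By induction, $\ell$ annihilates $\mathfrak L(\xi(h))$. The range of $D_w\xi(h)$ therefore contains this space. $\blacksquare$

**Lemma 5 (Transversality).** Let $\mathcal M$ be a finite-dimensional manifold and let $\Psi:W\times\mathcal M\to\mathbb R^p$ be smooth. For almost every $w$, the derivative $D_\eta\Psi$ is onto at every zero $(w,\eta)$ at which $D_w\Psi$ is onto.

*Proof.* Expand $w$ in the Faber–Schauder basis of $W$. Its coefficients are independent Gaussian variables. If $D_w\Psi$ is onto, the derivative with respect to some $p$ coefficients is invertible.

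Fix one of the countably many choices of these coefficients, and fix the values of all others. The zeros at which this derivative is invertible form a smooth manifold. Its projection to the $p$ chosen coefficients is a submersion exactly where $D_\eta\Psi$ is onto. Sard's theorem and Fubini's theorem give the claim.

For measurability, restrict $\eta$ to a compact set and bound the determinant away from zero. The exceptional set is a countable union of the closed sets obtained in this way. $\blacksquare$

The same argument gives joint measurability in states, inputs and earlier probing signals. We may therefore apply the lemma conditionally on $\mathcal F_t$.

**Theorem 2 (Global Identification).** Let (1) be separating and let $p\ge2k+1$. For each $x(0)$ and $u$, attacks are almost surely identifiable. Moreover, almost surely there is for every $R$ a constant $\kappa_R>0$ such that

$$
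\|\zeta(a)-\zeta(a')\|\ge\kappa_R\|a-a'\|\qquad\text{for all }a,a'\in\Sigma_k\text{ with }\|a\|,\|a'\|\le R. \tag{7}
$$

*Proof.* Fix sets $T,T'$ of size $k$ and consider the maps

$$
\begin{aligned}
\Psi_1&=\zeta(a')-\zeta(a), && a\in\mathbb R^T,\ a'\in\mathbb R^{T'},\ a\ne a',\\
\Psi_2&=D\zeta(a)\Delta a, && a\in\mathbb R^{T\cap T'},\ \Delta a\in\mathbb R^{T\cup T'}\setminus\{0\}.
\end{aligned}
$$

Both domains have dimension $2k<p$. By Lemma 4, the derivatives in $w$ are almost surely onto at every point of these domains. By Lemma 5, almost surely neither map has a zero. This holds for all of the finitely many pairs $T,T'$, which proves identifiability.

If (7) fails, there are distinct $a^j\in\mathbb R^T$ and $a'^j\in\mathbb R^{T'}$, for some $T,T'$, that converge and whose difference quotients tend to zero. Distinct limits give a zero of $\Psi_1$. A common limit lies in $\mathbb R^{T\cap T'}$, and together with a limit point of $(a'^j-a^j)/\|a'^j-a^j\|$ it gives a zero of $\Psi_2$. $\blacksquare$

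**Remark 2 (Noise and Smooth Probing).** Suppose that $\|\widehat a\|\le R$ and that $z$ has an error of norm $\eta$. By (7), solving (2) over $\|a\|\le R$ recovers $\widehat a$ within $2\eta/\kappa_R$. Also, $D\zeta$ depends continuously on $x(0)$, $u$ and $w\in L^1$, uniformly on this ball. Hence (7) persists with $\kappa_R/2$ under small changes of these data. In particular, it holds for suitable smooth probing signals of arbitrarily small amplitude.

To verify Definition 2 we use Nagano's theorem [19]. It states that a Lie algebra of analytic vector fields partitions the space into connected immersed analytic manifolds, called leaves, whose tangent spaces are the values of the algebra. Apply it to $\mathfrak L\oplus\mathbb R(\partial_\tau+F)$. By uniqueness of solutions, the curve $(\tau,\xi(\tau))$ stays in one leaf $\Lambda$.

Let $\mathcal T$ be the set of analytic vector fields in $\xi$, with complex coefficients, whose real and imaginary parts are tangent to $\Lambda$. On $\Lambda$, the values of these parts lie in $\mathfrak L(\xi)$. We use three rules.

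- **(T1)** $\mathcal T$ is closed under sums, brackets, $[F,\cdot]$ and multiplication by analytic functions. It contains the $\widetilde E_i$ and all fields that vanish on $\Lambda$.
- **(T2)** If $gY\in\mathcal T$ and $g\not\equiv0$ on $\Lambda$, then $Y\in\mathcal T$. Indeed, $g\neq0$ on a dense subset of $\Lambda$.
- **(T3)** If $g(\xi)$ is constant on $\Lambda$, then $Fg$ and $Yg$ vanish on $\Lambda$ for all $Y\in\mathcal T$.

**Corollary 1 (Networks with Nonlinear Nodes).** Consider

$$
\dot x_j=g_j(x_j)+\sum_{i\to j}A_{ji}x_i+u_j+a_j+w_j
$$

on a strongly connected graph with nonzero weights, where no $g_j''$ is constant or periodic. Then the conclusions of Theorem 2 hold for any $2k+1$ measured nodes.

*Proof.* The bracket $[\widetilde E_j,[\widetilde E_j,F]]$ is the lift of $g_j''E_j$. By (4) and (T2), either $\check E_j\in\mathcal T$ or $\delta g_j''=0$ on $\Lambda$. In the second case, repeated use of (T3) with $\widetilde E_j$ gives $\delta g_j^{(r)}=0$ for all $r\ge2$. Analyticity and the assumption on $g_j''$ then give $e_j=0$ on $\Lambda$, for both lifts.

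The second case cannot hold for all $j$, since (T3) would give $0=Fe=\Delta a$. If $\check E_i\in\mathcal T$ and $i\to j$, then $\check E_iFe_j=A_{ji}\ne0$, so (T3) excludes the second case for $j$. By strong connectivity all $\check E_j$ lie in $\mathcal T$, and the solution is regular. $\blacksquare$

## IV. ATTACK IDENTIFICATION IN POWER SYSTEMS

We now consider the model of [1] on an arbitrary connected graph with $n\ge2k+2$ buses:

$$
m_i\ddot\theta_i+d_i\dot\theta_i=u_i+a_i+w_i-\sum_{j\in\mathcal N_i}b_{ij}\sin(\theta_i-\theta_j). \tag{8}
$$

Here $m_i>0$, $d_i\ge0$ and $b_{ij}=b_{ji}>0$. The angles in $O$ are measured. Probing acts on a set $Q$ of buses, and $w_i=0$ elsewhere. We use two conditions.

- **(P1)** $Q$ contains both ends of some line, or a bus with only one line.
- **(P2)** For each bus $v$, the ratios $b_{vl}/m_l$ with $l\in\mathcal N_v\setminus Q$ are pairwise distinct.

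Condition (P2) holds for almost all parameters, and for all parameters if every bus is probed. We use the state $x=(\theta,\mu)$ with $\mu_i=m_i\dot\theta_i$, and write $e=(\varphi,\nu)$.

**Lemma 6 (Pairs of Grid Trajectories).** Assume (P1), (P2) and $|O|<n$. For either lift, consider a solution of (5) with $\Delta a\in\Sigma_{2k}$ that is not regular. If some $\dot\varphi_j$ has a zero in $[0,h]$, then $\Delta a=0$, $\nu\equiv0$, and $\varphi$ is constant with all differences $\varphi_i-\varphi_l$ in $2\pi\mathbb Z$.

*Proof.* Put $\Theta_i:=\partial/\partial\theta_i$, $P_i:=\partial/\partial\mu_i$ and $\chi_{vl}:=e^{\mathrm i(\theta_l-\theta_v)}$. Then

$$
f=\sum_i\frac{\mu_i}{m_i}(\Theta_i-d_iP_i)-\sum_{\text{lines }\{v,l\}}b_{vl}\sin(\theta_l-\theta_v)(P_l-P_v).
$$

*Step 1: Bracket rules.* Let $\mathcal Y$ be the complex Lie algebra of fields $Y$ on the state space with $\widetilde Y\in\mathcal T$. If the coefficients of $Y\in\mathcal Y$ do not depend on $\mu$, then $\widetilde Y$ commutes with $F-\widetilde f$. Hence $[f,Y]\in\mathcal Y$.

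Call $Y=\sum_iY_i(\theta)P_i$ a *force field*. For force fields $Y,Z\in\mathcal Y$, we obtain another force field

$$
\langle Y:Z\rangle:=[Y,[f,Z]]=\sum_i\frac1{m_i}\big(Y_i\,\partial_{\theta_i}Z+Z_i\,\partial_{\theta_i}Y\big)\in\mathcal Y. \tag{9}
$$

Let $\chi=\chi_{vl}$. Put $\chi':=\chi+\delta\chi$ for the secant lift and $\chi':=\chi$ for the tangent lift. In both cases $\delta(\chi^2)=(\chi+\chi')\delta\chi$. For constant $Z$, equation (4) gives

$$
(\chi+\chi')\widetilde{\chi Z}-\widetilde{\chi^2Z}=\chi\chi'\widetilde Z.
$$

Since $|\chi\chi'|=1$, it follows that

$$
\chi Z,\ \chi^2Z\in\mathcal Y\quad\Longrightarrow\quad Z\in\mathcal Y. \tag{10}
$$

Call a bus $v$ *reached* if $P_v\in\mathcal Y$. Probed buses are reached. If $v$ is reached, then $\Theta_v=m_v[P_v,f]+d_vP_v\in\mathcal Y$, and

$$
[\Theta_v,f]\pm\mathrm i[\Theta_v,[\Theta_v,f]]=\sum_{l\in\mathcal N_v}b_{vl}\chi_{vl}^{\pm1}(P_l-P_v)\in\mathcal Y. \tag{11}
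$$

*Step 2: Lines between reached buses.* Let $v$ and $c$ be adjacent and reached. A bracket of (11) with $\Theta_c$ shows that

$$
\chi_{vc}^{\pm1}(P_c-P_v)\in\mathcal Y. \tag{12}
$$

Call the line *quiet* if $\delta\chi_{vc}\equiv0$ on $\Lambda$, and *active* otherwise. For an active line, (4), (12) and (T2) give

$$
\check P_c-\check P_v\in\mathcal T. \tag{13}
$$

For a quiet line, $\varphi_c-\varphi_v$ is a constant in $2\pi\mathbb Z$ on $\Lambda$. By (T3), $\nu_c/m_c-\nu_v/m_v$ vanishes there. Applying (T3) again shows that

$$
\delta Y_v=0\text{ on }\Lambda\quad\text{for every force field }Y\in\mathcal Y\text{ with }Y_c=0. \tag{14}
$$

In both cases, for a force field $Y\in\mathcal Y$ with $Y_c=0$, the lift

$$
Y_v(\widetilde P_c-\widetilde P_v)+(\delta Y_v)(\check P_c-\check P_v)
$$

of $Y_v(P_c-P_v)$ lies in $\mathcal T$. We may therefore move the component of $Y$ at $v$ to $c$:

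$$
Y+Y_v(P_c-P_v)\in\mathcal Y. \tag{15}
$$

*Step 3: Every bus is reached.* First, there are two adjacent reached buses. This is clear in the first case of (P1). In the second, let $v\in Q$ have the single neighbor $c$. By (11), $Y=\chi_{vc}(P_c-P_v)$ lies in $\mathcal Y$. Since

$$
\langle Y:Y\rangle=2\mathrm i(m_c^{-1}+m_v^{-1})\chi_{vc}^2(P_c-P_v),
$$

bus $c$ is reached by (10).

Now let $v,c$ be any adjacent reached buses, and let $U$ be the set of unreached neighbors of $v$. Put $\beta_l:=b_{vl}/m_l$ and

$$
Y^{r,s}:=\sum_{l\in U}m_l\beta_l^{\,s}\chi_{vl}^{\,r}(P_l-P_c).
$$

Remove the reached neighbors from (11) using (12), and apply (15). This gives $Y^{\pm1,1}\in\mathcal Y$. The fields $Y^{r,s}$ have no component at $v$, and their coefficients do not depend on $\theta_c$. Different summands therefore do not interact in (9), and

$$
\langle Y^{r,s}:Y^{r',s'}\rangle=\mathrm i(r+r')\,Y^{r+r',s+s'}.
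$$

Taking products alternately with $Y^{1,1}$ and $Y^{-1,1}$ yields $Y^{1,s}\in\mathcal Y$ for every odd $s\ge1$. The numbers $\beta_l^2$ are distinct and nonzero by (P2). Inverting a Vandermonde matrix gives $\chi_{vl}(P_l-P_c)\in\mathcal Y$ for each $l\in U$.

The product (9) of this field with itself is $2\mathrm i\,m_l^{-1}\chi_{vl}^2(P_l-P_c)$. By (10), $l$ is reached, so $U$ is empty. Each neighbor of $v$ is thus reached and has a reached neighbor. By connectivity, all buses are reached.

*Step 4: All lines are quiet.* If $\{v,c\}$ is quiet and $\{v,l\}$ is another line, then (14), applied to $\chi_{vl}(P_l-P_v)$, shows that $\{v,l\}$ is quiet. Hence either all lines are quiet or all are active.

Suppose that all are active. Summing (13) along paths gives $\check P_i-\check P_j\in\mathcal T$ for all $i,j$. The field $[\check P_i-\check P_j,F]\in\mathcal T$ has $\varphi$-component

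$$
m_i^{-1}\partial_{\varphi_i}-m_j^{-1}\partial_{\varphi_j}.
$$

Fixing $j\notin O$ and letting $i$ range over $O$ shows that the solution is regular, contrary to the assumption.

Thus all lines are quiet. The differences $\varphi_i-\varphi_l$ are constants in $2\pi\mathbb Z$, and the line terms drop out of the equation for $e$. The common velocity $\psi:=\dot\varphi_i$ satisfies

$$
m_i\dot\psi+d_i\psi=\Delta a_i\qquad\text{for all }i.
$$

Some $\Delta a_i$ is zero because $n>2k$. Since $\psi$ has a zero, it follows that $\psi\equiv0$. Hence $\nu\equiv0$ and $\Delta a=0$. $\blacksquare$

An *explanation* of $z_0,\dots,z_N$ consists of an initial state and attacks $a'_0,\dots,a'_{N-1}\in\Sigma_k$ that reproduce these measurements under the applied $u_t$ and $w_t$.

**Theorem 3 (Identification with Any $2k+1$ Buses).** Assume (P1) and (P2), and let $O$ be any set of $2k+1$ buses. For every $h>0$ and $\varepsilon>0$, and every controller and attacker as in Section I-C, the following statements hold almost surely.

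(a) In every period, attacks are identifiable and satisfy (7), with constants depending on the period. If $x_0$ is known, solving (2) and propagating (1) recovers $\widehat a_t$ and $x_{t+1}$ exactly as soon as $z_{t+1}$ is measured.

(b) If $x_0$ is unknown, every explanation of $z_0,\dots,z_N$ satisfies $a'_t=\widehat a_t$ for $2n\le t<N$. In these periods its state is the true state, up to multiples of $2\pi$ in the angles.

*Proof.* (a) If $e(0)=0$, then $\dot\varphi(0)=0$. By Lemma 6, the system is separating. Apply Theorem 2 conditionally on $\mathcal F_t$ and intersect the countably many events. The recovery statement follows by induction on $t$.

(b) Fix sets $T_s,T'_s$ of size $k$ for $0\le s\le2n$. There are finitely many choices. For $t\le2n+1$, consider the variables

$$
\eta=\big(x'_0,(a_s,a'_s)_{s<t}\big)\in\mathbb R^{2n+2kt},\qquad a_s\in\mathbb R^{T_s},\quad a'_s\in\mathbb R^{T'_s}.
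$$

Let $x'_s$ be the states generated by $x'_0$ and the attacks $a'_0,a'_1,\dots$. For each $s<t$, impose the $p$ equations stating that $a'_s$, applied at $x'_s$, gives the same next measurement as $a_s$, applied at the true state $x_s$. The true states are data here and do not vary with $\eta$.

Let $\mathcal M_t$ be the set of solutions at which the Jacobian in $\eta$ has rank $pt$. It is a manifold determined by $\mathcal F_t$, and $\mathcal M_0=\mathbb R^{2n}$. Since $p=2k+1$, the set $\mathcal M_{2n+1}$ is empty.

Conditionally on $\mathcal F_t$, apply Lemmas 4 and 5 to the equations of period $t$ on $\mathcal M_t\times\mathbb R^{T_t}\times\mathbb R^{T'_t}$. Almost surely, every solution whose secant trajectory in period $t$ is regular belongs to $\mathcal M_{t+1}$.

Now take any explanation with $N\ge2n+1$. Choose $a_s=\widehat a_s$ and sets $T_s,T'_s$ that contain the supports. If the secant trajectories were regular in all periods $0,\dots,2n$, induction would give a point of $\mathcal M_{2n+1}$. Hence one of them is not regular.

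In that period, $\varphi_j(0)=\varphi_j(h)=0$ for $j\in O$, so $\dot\varphi_j$ has a zero. By Lemma 6, the two attacks agree, and the two states agree modulo $2\pi$ in the angles. By (a) and the periodicity of (8), they agree in all later periods. $\blacksquare$

For small attacks, probing can be omitted and one sensor can be saved. This does not follow from Theorem 1, because (8) is of second order and its couplings are symmetric.

**Theorem 4 (Identification with Any $2k$ Buses).** Let $w=0$ and $h>0$. For almost all $(m,d,b)$, every square submatrix of $\partial\theta(h)/\partial a$, evaluated at $a=0$, is nonsingular at $(x(0),u)=0$ and at almost every $(x(0),u)$. At these points, any $2k$ measured buses give $\sigma>0$, and Lemma 1 applies.

*Proof.* Each minor is analytic for $m>0$ and arbitrary real $d,b,x(0),u$. Given $|T|=|O|=r$, it suffices to find one parameter choice with a nonzero minor at $x(0)=0$, $u=0$.

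Let $L$ be the Laplacian of a spanning tree with positive weights, and let $M:=\operatorname{diag}(m)$. Let $H:=M^{-1/2}LM^{-1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n=0$ and an orthogonal eigenvector matrix $V$. Take $d=0$, and let $b$ be $-\gamma$ times the tree weights and zero elsewhere. Then

$$
\frac{\partial\theta(h)}{\partial a}=M^{-1/2}V\operatorname{diag}\left(\frac{\cosh(h\sqrt{\gamma\lambda_l})-1}{\gamma\lambda_l}\right)V^\top M^{-1/2},
$$

with the value $h^2/2$ for $\lambda_l=0$. This settles $r=n$. For $r<n$, put $J=\{1,\dots,r\}$. By Cauchy–Binet and $\gamma\to\infty$, it suffices to find $H$ with simple spectrum and $\det V_{O,J}\det V_{T,J}\ne0$.

The Parter–Wiener theorem [20] states that if a real symmetric matrix whose graph is a tree has a multiple eigenvalue, then this eigenvalue is shared by at least three of the blocks left after deleting some vertex. For $H$, these blocks are positive definite. Scaling the weights of one branch, including its line to the deleted vertex, scales that block alone. If two of three given branches are scaled in this way, only finitely many pairs of factors produce an eigenvalue common to all three.

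The parameters with a multiple eigenvalue therefore form a closed semialgebraic set of codimension at least two. Its complement in the positive orthant is open, dense and connected. On this complement, $(\det V_{O,J})^2$ is analytic, since it is the $(O,O)$ minor of the spectral projector for $\lambda_1,\dots,\lambda_r$.

This function is not identically zero. To see this, take $m_i=\eta$ on $O$ and $m_i=1$ elsewhere. As $\eta\to0$, the matrix $\eta H$ tends to $L_{O,O}\oplus0$ with $L_{O,O}$ positive definite, so the projector tends to the coordinate projector onto $O$. Its minor is thus nonzero on an open set of parameters. The same holds for $T$. The product of two nonzero analytic functions on a connected open set is nonzero, which completes the proof. $\blacksquare$

The last result shows that neither the additional sensor in Theorem 3 nor the hold assumption can be dropped.

**Proposition 1 (Sharpness).**

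(a) With $2k-1$ measured buses, small attacks are never identifiable.

(b) For every $k$ there is a connected grid with $2k$ measured buses on which attacks are not identifiable, for an open set of parameters and initial states and all sufficiently small $w$.

(c) If attacks may vary freely in time, every bus with fewer than $2k$ lines must be measured, even with continuous measurements and probing.

*Proof.* Part (a) follows from Lemma 2.

(b) Join each of the measured buses 1, 2 to each of the buses 3, 4 by a line of small weight $b$. Let $m_i=h=1$ and $d=u=w=0$. Start at rest with angles $(0,-\pi/2,0,\vartheta)$. An attack of size $s$ at bus $i\in\{3,4\}$ changes $\theta_2(1)+\mathrm i\theta_1(1)$ by

$$
b\,e^{\mathrm i\theta_i(0)}I(s)+O(b^2),\qquad I(s):=\int_0^1(1-\tau)\big(e^{\mathrm is\tau^2/2}-1\big)d\tau=\frac{\mathrm is}{24}-\frac{s^2}{240}+O(s^3).
$$

The expansion in $b$ holds locally in $C^1$. Fix a small $s_0>0$ and choose $e^{\mathrm i\vartheta}=I(s_0)/\overline{I(s_0)}$. Since $I(-s)=\overline{I(s)}$, the curves $I(s)$ and $e^{\mathrm i\vartheta}I(s')$ meet at $(s,s')=(s_0,-s_0)$. Their tangents there are $I(s_0)\omega$ and $-I(s_0)\overline\omega$, where

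$$
\omega=I'(s_0)/I(s_0)=1/s_0+\mathrm i/10+O(s_0).
$$

Both the real and the imaginary part of $\omega$ are nonzero. The intersection is therefore transversal and persists for small $b>0$.

Take $k$ disjoint copies. Attacks on all copies of bus 3 and on all copies of bus 4 then give a nondegenerate solution of $2k$ equations in $2k$ unknowns. By the implicit function theorem, it persists when the copies are joined by weak lines and the parameters, the initial state and $w$ are slightly changed.

(c) Let $l\notin O$ have fewer than $2k$ lines. Partition $\mathcal N_l\cup\{l\}$ into sets $T\ni l$ and $T'$ of size at most $k$. Choose a smooth $\phi\not\equiv0$ with $\phi(0)=\dot\phi(0)=0$. Let $\theta'$ solve (8) under the attack

$$
a'_j=b_{jl}\big[\sin(\theta'_j-\theta'_l)-\sin(\theta'_j-\theta'_l-\phi)\big],\qquad j\in T'.
$$

Adding $\phi$ to $\theta'_l$ gives a different trajectory that satisfies the unattacked equation at every bus outside $T$. It is therefore produced by an attack on $T$, and it has the same initial state and the same measurements. $\blacksquare$

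**Remark 3 (IEEE 30 Bus System).** The experiments in [1] measure 18 angles against three simultaneous attackers. In this grid, every bus except 6 and 10 has at most five lines, so three attack signals of arbitrary waveform would require at least 28 sensors. For held attacks, under (P2), Theorem 3 requires any seven angles and a single probing signal, for instance at the leaf bus 13. It covers attacks of any size on any three of the 30 inputs.

## V. CONCLUSION

When attacks pass through a zero-order hold, the number of sensors needed for exact identification in a connected power grid depends only on the number of attacked buses. Generically, any $2k$ buses identify small attacks. With weak probing on one line, any $2k+1$ buses identify moving attacks of arbitrary size and eventually recover an unknown state. Vertex cuts continue to limit the conditioning, and we give no efficient algorithm for (2) when $k$ is large. It remains open whether generic grid parameters alone, without probing, suffice for attacks of arbitrary size.
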